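# A PHASE TRANSITION FOR THE DEFORMATION STABILITY OF DEEP CONVOLUTIONAL NEURAL NETWORKS ON SOBOLEV SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the frame-based theory of deep convolutional neural networks (DCNNs), the entries of the Jacobian of a deformation are bounded by a constant $\kappa$. For $\kappa\ge 1/d$, such a deformation of $\mathbb R^d$ need not be invertible. We ask how much Sobolev regularity of the input compensates for this. For every $d$ and $\kappa$, we show that the critical exponent is half the dimension of the largest sets which a deformation can collapse to a point. This exponent has a phase transition at $\kappa=2/d$. Up to and including this value, one Sobolev exponent gives stability in all dimensions. For $\kappa=c/d$ with any $c>2$, the required exponent grows linearly in $d$, because of fractals built from error-correcting codes. For $\kappa=1/2$, the space $H^2(\mathbb R^d)$ suffices exactly when $d\le4$.

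***Index Terms***— Deep convolutional neural networks, deformation stability, Sobolev space, Plotkin bound, bounded uniform partition of unity

## 1. INTRODUCTION

A feature extractor is deformation stable if $f$ and $f(\cdot-\tau(\cdot))$ have similar features whenever the displacement $\tau$ is small. Building on [1, 2], Koller, Großmann, Mönich and Boche [3] studied this property for DCNNs with inputs in $H^2(\mathbb R^d)$. They assume that the Jacobian $\mathrm D\tau$ is bounded by $1/2$.

If this bound refers to the operator norm, then $x\mapsto x-\tau(x)$ is invertible, and their argument needs only one derivative of $f$. The norm defined in [2, 3], however, is the largest matrix entry. With that norm, $x-\tau(x)$ can be constant on a piece of a hyperplane, so a small deformation can spread a narrow peak of $f$ over a much larger set. Further derivatives of $f$ limit such peaks. This suggests the question of the present paper:

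*If the entries of $\mathrm D\tau$ are bounded by $\kappa$, on which spaces $H^s(\mathbb R^d)$ is a DCNN deformation stable?*

We find a critical exponent $s_*=\Delta(d,\kappa)/2$, where $\Delta$ is a fractal dimension that does not depend on the network. Above $s_*$, every admissible network is stable. Below $s_*$, the features of a single input can diverge as $\tau\to0$, for every network that retains a fixed fraction of the input energy. This includes the networks from bounded uniform partitions of unity (BUPUs) proposed in [3]. We obtain the following values.

| Jacobian bound | Critical exponent |
|---|---|
| $\kappa<1/d$ | $s_*=0$ |
| $1/d\le\kappa\le 2/d$ | $1/2\le s_*\le C$, with $C$ an absolute constant |
| $\kappa=c/d$ with $c>2$ | $s_*\ge\gamma(c)\,d/2$, with $\gamma(c)>0$ |
| $1/2\le\kappa<1$ | $s_*=(d-1)/2$ |
| $\kappa\ge1$ | $s_*=d/2$ |

The main result is the jump between the second and third rows. Invertibility is lost at $1/d$, but a dimension-free amount of smoothness remains sufficient exactly up to $2/d$.

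### 1.1. Notation and definitions

For $v\in\mathbb R^d$, let $|v|_\infty:=\max_i|v_i|$ and $|v|_1:=\sum_i|v_i|$, and let $\|v\|_{\mathrm E}$ be the Euclidean norm. We write $\operatorname{avg}_i:=\frac1d\sum_{i=1}^d$ and $t_+:=\max(t,0)$. Cubes are parallel to the axes. A set is $r$-separated if its distinct points satisfy $|x-y|_\infty\ge r$.

A deformation is a differentiable map $\tau:\mathbb R^d\to\mathbb R^d$. We put $\mathrm T_\tau f:=f(\cdot-\tau(\cdot))$ and, as in [2, 3],
$$\|\tau\|_\infty:=\sup_x\|\tau(x)\|_{\mathrm E},\qquad \|\mathrm D\tau\|_\infty:=\sup_x\max_{i,j}|\partial_j\tau_i(x)|.$$
By the mean value theorem, $\|\mathrm D\tau\|_\infty\le\kappa$ is equivalent to
$$|\tau(x)-\tau(y)|_\infty\le\kappa|x-y|_1,\quad\forall x,y\in\mathbb R^d.\tag{1}$$

For $s\ge0$, the norm of $H^s(\mathbb R^d)$ is given by $\|f\|_{H^s}^2:=\int(1+\|\omega\|_{\mathrm E}^2)^s|\hat f(\omega)|^2\,\mathrm d\omega$. Constants $C$ may depend on $d$, $\kappa$ and the exponents involved. Absolute constants depend on nothing.

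## 2. THE NETWORK ARCHITECTURE

We work with the networks of [2] in the form used in [3].

**Definition 1** (Admissible semi-discrete frame). *A countable family $\{h_{\rm out}\}\cup\{h_\lambda\}_{\lambda\in\Lambda}\subset L^1(\mathbb R^d)\cap L^2(\mathbb R^d)$ is an admissible semi-discrete frame if, for some $A>0$,*
$$A\|f\|_2^2\le\|f\star h_{\rm out}\|_2^2+\sum_{\lambda\in\Lambda}\|f\star h_\lambda\|_2^2\le\|f\|_2^2,\quad\forall f\in L^2(\mathbb R^d).$$

A path $p=(\lambda_1,\dots,\lambda_m)$ produces the feature $\mathrm S[p]f:=|\cdots|f\star h_{\lambda_1}|\cdots\star h_{\lambda_m}|\star h_{\rm out}$, and $\mathrm S[\emptyset]f:=f\star h_{\rm out}$. The feature vector $\mathrm S[\mathcal P]f$ collects all paths. Its norm is $\mathrm E_2(\mathrm S[\mathcal P]f):=(\sum_p\|\mathrm S[p]f\|_2^2)^{1/2}$. Every admissible frame satisfies [2]
$$\mathrm E_2(\mathrm S[\mathcal P]g-\mathrm S[\mathcal P]f)\le\|g-f\|_2,\quad\forall f,g\in L^2(\mathbb R^d).\tag{2}$$

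The negative results assume that the network *retains energy*, meaning that for some $a>0$,
$$\mathrm E_2(\mathrm S[\mathcal P]f)\ge a\|f\|_2,\quad\forall f\in L^2(\mathbb R^d).\tag{3}$$
Norm-preserving networks have this property; see [1, 4]. Section 5 verifies it for BUPU frames.

**Definition 2** (Stability and instability). *A network is $\kappa$-stable on $H^s(\mathbb R^d)$, $s>0$, if there is a $C$ such that*
$$\mathrm E_2(\mathrm S[\mathcal P]\mathrm T_\tau f-\mathrm S[\mathcal P]f)\le C\|\tau\|_\infty^{\min(s,1)}\|f\|_{H^s}$$
*for all continuous $f\in H^s(\mathbb R^d)$ and all $\tau$ with $\|\tau\|_\infty\le1$ and $\|\mathrm D\tau\|_\infty\le\kappa$.*

*It is $\kappa$-unstable on $H^s(\mathbb R^d)$, $s\ge0$, if there are a smooth $f\in H^s(\mathbb R^d)$ and $\tau_n\in C_c^\infty$ with $\|\mathrm D\tau_n\|_\infty\le\kappa$ and $\|\tau_n\|_\infty\to0$ such that*
$$\mathrm E_2(\mathrm S[\mathcal P]\mathrm T_{\tau_n}f-\mathrm S[\mathcal P]f)\to\infty.$$

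Continuity of $f$ makes $\mathrm T_\tau f$ unambiguous. Instability excludes even the weak, input-dependent form of stability considered in [3].

## 3. THE CRITICAL SOBOLEV EXPONENT

If $x-\tau(x)=y-\tau(y)$, then (1) gives $|x-y|_\infty\le\kappa|x-y|_1$. We measure the size of the sets on which this inequality holds.

**Definition 3** (Collapse dimension). *A set $E\subset\mathbb R^d$ is $\kappa$-collapsible if $|x-y|_\infty\le\kappa|x-y|_1$ for all $x,y\in E$. Let $N(r)$ be the largest cardinality of an $r$-separated $\kappa$-collapsible subset of $[0,1]^d$, and put*
$$\Delta(d,\kappa):=\limsup_{r\to0}\frac{\log N(r)}{\log(1/r)}\in[0,d].$$

Clearly, $\Delta$ is nondecreasing in $\kappa$. It also controls sets that are collapsible up to an error.

**Lemma 4.** *Let $\alpha>\Delta(d,\kappa)$ and $0<r\le\ell$. Suppose that $E$ lies in a cube of side $\ell$ and that*
$$|x-y|_\infty\le\kappa|x-y|_1+r,\quad\forall x,y\in E.\tag{4}$$
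*Then $E$ is covered by at most $C(\ell/r)^\alpha$ cubes of side $r$.*

*Proof.* Choose $q\in(0,1)$ with $n:=N(q/2)\le q^{-\alpha}$. There is a $\theta\in(0,1]$ such that no $q/2$-separated set of $n+1$ points in $[0,1]^d$ satisfies (4) with error $\theta$. Otherwise, a limit of such sets as $\theta\to0$ would contradict the definition of $n$.

Let $Q$ be a cube of side $t\ge r/\theta$. By scaling, a maximal $qt/2$-separated subset of $E\cap Q$ has at most $n$ points. Hence $n$ cubes of side $qt$ cover $E\cap Q$.

Start with $t=\ell$ and repeat this step until the side is below $r/\theta$. The number $m$ of steps satisfies $q^{m}\ell\ge qr$, so we obtain at most $n^m\le(\ell/(qr))^\alpha$ cubes. Each is covered by $\lceil1/\theta\rceil^d$ cubes of side $r$. □

**Theorem 5** (Stability). *If $s>\Delta(d,\kappa)/2$, then every network with an admissible frame is $\kappa$-stable on $H^s(\mathbb R^d)$.*

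*Proof.* Fix $\alpha$ with $\Delta(d,\kappa)<\alpha<2s$, and let $\delta:=\|\tau\|_\infty\in(0,1]$. For $t\in[0,1]$, put $F(x):=x-t\tau(x)$. If $Q$ is a cube of side $r\le\delta$, then $F^{-1}(Q)$ lies in a cube of side $3\delta$ and satisfies (4). By Lemma 4, its volume is at most $C(\delta/r)^\alpha r^d$.

Let $g\in L^2$ have its spectrum in the ball of radius $1/r$. The Plancherel–Pólya inequality states that $\sum_Q r^d\sup_Q|g|^2\le C\|g\|_2^2$, where $Q$ runs through the grid of side $r$. Therefore
$$\|\mathrm T_{t\tau}g\|_2\le C(\delta/r)^{\alpha/2}\|g\|_2.\tag{5}$$

First let $f\in C_c^\infty$. Write $f=\sum_{j\ge0}f_j$, where $\hat f_0$ is the restriction of $\hat f$ to $\|\omega\|_{\mathrm E}\le1/\delta$, and $\hat f_j$ is its restriction to $2^{j-1}/\delta<\|\omega\|_{\mathrm E}\le2^j/\delta$. The series converges uniformly. From (5) with $r=2^{-j}\delta$,
$$\sum_{j\ge1}\|\mathrm T_\tau f_j-f_j\|_2\le C\sum_{j\ge1}2^{j\alpha/2}(2^{-j}\delta)^s\|f\|_{H^s}\le C\delta^s\|f\|_{H^s}.$$
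For $f_0$ we use the fundamental theorem of calculus, as in [3], and then (5) with $r=\delta$:
$$\|\mathrm T_\tau f_0-f_0\|_2\le\delta\int_0^1\|\mathrm T_{t\tau}\nabla f_0\|_2\,\mathrm dt\le C\delta\|\nabla f_0\|_2\le C\delta^{\min(s,1)}\|f\|_{H^s}.$$

Thus $\|\mathrm T_\tau f-f\|_2\le C\delta^{\min(s,1)}\|f\|_{H^s}$. A continuous $f\in H^s$ is a limit of $C_c^\infty$ functions both pointwise and in $H^s$, so Fatou's lemma extends the bound to it. Now apply (2). □

**Theorem 6** (Instability). *If $0\le s<\Delta(d,\kappa)/2$, then every network that retains energy is $\kappa$-unstable on $H^s(\mathbb R^d)$.*

*Proof.* We first show that, for every $\delta>0$,
$$\sup\ \|\mathrm T_\tau g\|_2/\|g\|_{H^s}=\infty.\tag{6}$$
The supremum is over nonzero $g\ge0$ in $C_c^\infty$ and over $\tau\in C_c^\infty$ with $\|\mathrm D\tau\|_\infty\le\kappa$ and $\|\tau\|_\infty\le\sqrt d\,\delta$.

For $r<1$, take a $\delta r$-separated $\kappa$-collapsible set $E\subset[0,\delta]^d$ with $N(r)$ points. Following McShane [5], define
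$$\tau^0_i(x):=\max_{e\in E}\,(e_i-\kappa|x-e|_1)_+.$$
This map has compact support, takes values in $[0,\delta]^d$ and satisfies (1). Collapsibility gives $\tau^0(e)=e$ on $E$. Mollifying yields a permitted $\tau$ with $|\tau-\tau^0|_\infty\le\delta r$ everywhere.

On the $N(r)$ disjoint open cubes of side $\delta r$ centered at the points of $E$, we have $|x-\tau(x)|_\infty\le(2+\kappa d)\delta r$. Fix $b\ge0$ in $C_c^\infty$ with $b=1$ on $\{|x|_\infty\le(2+\kappa d)\delta\}$, and let $g:=b(\cdot/r)$. Then
$$\|\mathrm T_\tau g\|_2^2\ge N(r)(\delta r)^d,\qquad\|g\|_{H^s}^2\le r^{d-2s}\|b\|_{H^s}^2.$$
Since $N(r)r^{2s}$ is unbounded, (6) follows.

By (6), we can choose pairs $(g_n,\tau_n)$ with $\|\tau_n\|_\infty\le1/n$, $\|g_n\|_{H^s}\le2^{-n}$ and $\|\mathrm T_{\tau_n}g_n\|_2\ge n$. Translate each pair so that $g_n$ vanishes on the ball of radius $n$. Then $f:=\sum_ng_n$ is smooth and lies in $H^s$. The function $\mathrm T_{\tau_n}f$ is continuous and equals $f$ outside a compact set, so it lies in $L^2$. Moreover, $\mathrm T_{\tau_n}f\ge\mathrm T_{\tau_n}g_n\ge0$. By (2) and (3),
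$$\mathrm E_2(\mathrm S[\mathcal P]\mathrm T_{\tau_n}f-\mathrm S[\mathcal P]f)\ge an-\|f\|_2\to\infty.\qquad\square$$

It remains to estimate $\Delta$. We begin with an analogue of shortening a code.

**Lemma 7.** *For $0\le k<d$, we have $\Delta(d,\kappa)\le k+\Delta(d-k,\kappa)$.*

*Proof.* Let $E\subset[0,1]^d$ be $r$-separated and $\kappa$-collapsible, and let $\alpha>\Delta(d-k,\kappa)$. Split $E$ into at most $Cr^{-k}$ classes, within which each of the last $k$ coordinates varies by at most $r/(2+2\kappa k)$. The projection of a class onto the other coordinates satisfies (4) with error $r/2$. By Lemma 4, it is covered by $Cr^{-\alpha}$ cubes of side $r/2$. At most one point of the class projects into each cube. Hence $\#E\le Cr^{-k-\alpha}$. □

Several values are now immediate.

- If $\kappa<1/d$, a collapsible set has at most one point, so $\Delta=0$.
- If $\kappa\ge1/d$, the diagonal is collapsible, so $\Delta\ge1$.
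- If $\kappa\ge1$, every set is collapsible, so $\Delta=d$.
- If $1/2\le\kappa<1$, then $\Delta=d-1$. The upper bound is Lemma 7 with $k=d-1$. For the lower bound, $\sum_iv_i=0$ implies $|v|_\infty\le|v|_1/2$, so the hyperplane $\sum_ix_i=d/2$ is collapsible.

In the last case we can also decide the endpoint.

**Corollary 8.** *Let $d\ge2$ and $1/2\le\kappa<1$. A network that retains energy is $\kappa$-stable on $H^s(\mathbb R^d)$ for $s>(d-1)/2$ and $\kappa$-unstable for $0\le s\le(d-1)/2$. In particular, it is stable on $H^2(\mathbb R^d)$ if and only if $d\le4$.*

*Proof.* Only $s=(d-1)/2$ remains, and it suffices to verify (6). Let $\ell_i(x):=x_i-\frac12\sum_jx_j$ and $m(x):=(\delta-|x|_1/2)_+$. Obtain $\tau_i$ by mollifying $\max(-m,\min(\ell_i,m))$ with a narrow even kernel. Then $\|\mathrm D\tau\|_\infty\le1/2$ and $|\tau_i|\le\delta$, and $\tau_i=\ell_i$ near $0$.

Use orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$, with $t$ along the diagonal. Near $0$, the map $x-\tau(x)$ is $(t,y)\mapsto(td/2,0)$. Take nonnegative $\chi,b\in C_c^\infty$ equal to $1$ near the origin, and put
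$$g_n(t,y):=\chi(t)b_n(y),\qquad b_n(y):=\frac1n\sum_{j=1}^nb(2^jy).$$
Then $\mathrm T_\tau g_n=1$ on a neighborhood of $0$ that does not depend on $n$. On the other hand,
$$|\hat b_n(\omega)|\le Cn^{-1}(1+\|\omega\|_{\mathrm E})^{1-d}(1+2^{-n}\|\omega\|_{\mathrm E})^{-1},$$
which gives $\|g_n\|_{H^s}^2\le\|\chi\|_{H^s}^2\|b_n\|_{H^s}^2\le C/n$. □

**Remark 9.** Theorems 5 and 6 of [3] are correct if $\|\mathrm D\tau\|_\infty\le1/2$ is read in the operator norm. With the entrywise norm, the preceding proof shows that the first fails for $d\ge3$ and the second for $d\ge2$.

## 4. THE PHASE TRANSITION

Let $H_2$ denote the binary entropy in bits. For $c>2$, set
$$\gamma(c):=\frac{1-H_2(p)}{-\log_2(\frac12-p)},\qquad p:=\frac1{\sqrt{2c}}<\frac12.$$
Then $\gamma(c)>0$, and $\gamma(c)\to1$ as $c\to\infty$.

**Theorem 10** (Phase transition at $2/d$). *There is an absolute constant $C_0$ such that, for all $d\ge1$:*

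1. *$\Delta(d,2/d)\le C_0$;*
2. *$\gamma(c)\,d\le\Delta(d,c/d)\le(1-2/c)\,d+C_0+1$ for every $c>2$.*

*Consequently, for $s>C_0/2$, all networks with admissible frames are $2/d$-stable on $H^s(\mathbb R^d)$ in every dimension. For $c>2$ and any fixed $s$, all networks that retain energy are $c/d$-unstable on $H^s(\mathbb R^d)$ once $d>2s/\gamma(c)$.*

The last two assertions follow from Theorems 5 and 6. The upper bound in part 2 follows from part 1 and Lemma 7 with $d-k=\lfloor2d/c\rfloor$, and it is trivial if this integer is zero. The other two bounds are proved below.

**Remark 11.** Linear collapse does not show this transition. Let $P$ be the orthogonal projection onto a $c/d$-collapsible subspace. Its $i$-th column gives $P_{ii}\le(c/d)\sqrt{dP_{ii}}$. Summing $P_{ii}\le c^2/d$ shows that the subspace has dimension at most $c^2$.

### 4.1. Above the threshold

*Proof of the lower bound in part 2.* By Gilbert's bound [6], there is a code $\mathcal C\subset\{0,1\}^d$ with minimum Hamming distance at least $pd$ and $\#\mathcal C\ge2^{(1-H_2(p))d}$. Put $q:=\frac12-p$ and
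$$E_n:=\Big\{(1-q)\sum_{j=0}^{n-1}q^jw_j:\ w_j\in\mathcal C\Big\}\subset[0,1]^d.$$
Let $v$ be the difference of two such sums whose codewords first differ at position $j$. Then $|v|_\infty\le q^j$. In at least $pd$ coordinates,
$$|v_i|\ge(1-q)q^j-q^{j+1}=2pq^j.$$
Hence $|v|_1\ge2p^2dq^j\ge(d/c)|v|_\infty$. So $E_n$ is $c/d$-collapsible and $2pq^{n-1}$-separated, and it has $(\#\mathcal C)^n$ points. Let $n\to\infty$. □

### 4.2. At the threshold

The inequality behind Plotkin's bound [7] says that two independent, identically distributed points of an interval are, on average, at most half its length apart. Equality forces them onto the endpoints. In a $2/d$-collapsible set,
$$|x-y|_\infty\le2\operatorname{avg}_i|x_i-y_i|,\tag{7}$$
which is an inequality in the opposite direction. We use this to show that a large part of the set lies close to the vertices of a cube. Each halving of the error costs only an absolute factor in cardinality.

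The first ingredient is a stable version of Plotkin's inequality.

**Lemma 12.** *Let $X,Y$ be independent, identically distributed real random variables with finitely many values. For $R\ge0$, put*
$$\Theta:=R-2\,\mathbb E|X-Y|+65\,\mathbb E(|X-Y|-R)_+.$$
*Then $\Theta\ge0$, and there is an $a\in\mathbb R$ such that*
$$\mathbb P\big(\operatorname{dist}(X,\{a,a+R\})>\varepsilon\big)\le5\sqrt{\Theta/\varepsilon},\quad\forall\varepsilon>0.$$

*Proof.* Let $G(t):=\mathbb P(X\le t)$, $a:=\min\{t:G(t)\ge\frac1{16}\}$ and $b:=\min\{t:G(t)\ge\frac{15}{16}\}$. Define
$$I:=\int_a^{a+R}(2G-1)^2,\qquad J:=\int_{\mathbb R}G(t)\,(1-G(t+R))\,\mathrm dt.$$
Then $2\,\mathbb E|X-Y|=\int4G(1-G)$ and $\mathbb E(|X-Y|-R)_+=2J$.

By the choice of $a$ and $b$, both $\int_{-\infty}^{b-R}G$ and $\int_{a+R}^\infty(1-G)$ are at most $16J$. So the integral of $4G(1-G)$ outside the possibly empty interval $M:=[b-R,a+R)$ is at most $128J$.

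On $M$ we use $4G(1-G)=1-(2G-1)^2$. If $b-R\ge a$, the integral over $M$ is at most $R-I$. Otherwise $h:=a+R-b>0$, and $M$ consists of $[a,b)$ and two intervals of length $h$ on which $4G(1-G)\le1/4$. In this case,
$$\int_M4G(1-G)\le R-\frac h2-\int_a^b(2G-1)^2\le R-\frac I2.$$
In both cases, $\Theta\ge I/2+2J\ge0$.

Put $u:=\Theta/\varepsilon$. We may assume $u<1/16$. There are three regions to consider.

- If $R>2\varepsilon$, monotonicity of $G$ bounds both $1-2G(a+\varepsilon)$ and $2G(a+R-\varepsilon)-1$ by $\sqrt{I/\varepsilon}$. So $\mathbb P(a+\varepsilon<X<a+R-\varepsilon)\le\sqrt{2u}$. For $R\le2\varepsilon$, this event is empty.
- Restricting $J$ to $[a,a+\varepsilon]$ gives $\mathbb P(X>a+R+\varepsilon)\le16J/\varepsilon\le8u$.
- We have $G(a+R-\varepsilon/2)\le3/4$, since otherwise $R\ge\varepsilon/2$ and $I\ge\varepsilon/8$, contrary to $u<1/16$. Restricting $J$ to $[a-\varepsilon,a-\varepsilon/2]$ then gives $G(a-\varepsilon)\le8J/\varepsilon\le4u$.

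The total is at most $\sqrt{2u}+12u\le5\sqrt u$. □

The second ingredient is the pinning argument of [8, 9]. We include its proof in the form needed here.

**Lemma 13.** *Let $Z_1,\dots,Z_d$ be functions on a finite nonempty set $E$, each with at most $M\ge2$ values, and let $k\ge1$ be an integer. There is a subset $E'$ with $\#E'\ge\#E/(2M^k)$ and the following property. If $X,Y$ are independent and uniform on $E'$, and each event $B_i$ is determined by $(Z_i(X),Z_i(Y))$, then*
$$\operatorname{Var}(\operatorname{avg}_i\mathbf 1_{B_i})\le\sqrt{2(\log M)/k}.$$

*Proof.* Give $E$ the uniform distribution, and use natural logarithms. Let $h_l\in[0,\log M]$ be the conditional entropy $H(Z_i\mid Z_{i_1},\dots,Z_{i_l})$, averaged over all $i,i_1,\dots,i_l$. Some $l<k$ has $h_l-h_{l+1}\le(\log M)/k$. So, for some choice of $i_1,\dots,i_l$, the conditional mutual information satisfies
$$\operatorname{avg}_{i,j}I(Z_i;Z_j\mid Z_{i_1},\dots,Z_{i_l})\le(\log M)/k.$$

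The values of $(Z_{i_1},\dots,Z_{i_l})$ partition $E$ into at most $M^k$ cells. The cells with fewer than $\#E/(2M^k)$ points contain less than half of $E$. By Markov's inequality, so do the cells on which $\operatorname{avg}_{i,j}I(Z_i;Z_j)>2(\log M)/k$. Let $E'$ be any remaining cell.

Passing to two independent copies doubles mutual information. Pinsker's inequality therefore gives $|\operatorname{Cov}(\mathbf 1_{B_i},\mathbf 1_{B_j})|\le\sqrt{I(Z_i;Z_j)}$ on $E'$. Average over $i,j$ and apply Jensen's inequality. □

**Definition 14.** *Let $\varepsilon>0$ and $L\ge0$. A set $E\subset\mathbb R^d$ is $(\varepsilon,L)$-binary if there is an $a\in\mathbb R^d$ such that every $x\in E$ satisfies*
$$\operatorname{dist}(x_i,\{a_i,a_i+L\})\le\varepsilon$$
*for all but at most $d/130$ indices $i$. The indices that satisfy this inequality are called good for $x$.*

We will twice use the following consequence of (7):
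$$|x_i-y_i|\le2\varepsilon\ \text{ for at least }3d/4\text{ indices}\quad\Longrightarrow\quad|x-y|_\infty\le8\varepsilon.\tag{8}$$
Indeed, the hypothesis and (7) give $|x-y|_\infty\le4\varepsilon+|x-y|_\infty/2$.

**Lemma 15** (Refinement). *There is an absolute constant $\zeta\in(0,1)$ with the following property. Let $E$ be finite, nonempty, $2/d$-collapsible and $(\varepsilon,L)$-binary, and assume that*
$$L\cdot\#\{y\in E:|x-y|_\infty\le8\varepsilon\}\le\zeta\varepsilon\,\#E,\quad\forall x\in E.\tag{9}$$
*Then, for some $R\in[0,L+2\varepsilon]$, the set $E$ has an $(\varepsilon/16,R)$-binary subset with at least $\zeta\,\#E$ points.*

*Proof.* Let $\eta:=10^{-12}$.

*Step 1: pinning.* If $i$ is good for $x$, let $Z_i(x)$ be a point of
$$\{a_i,a_i+L\}+\{j\eta\varepsilon:j\in\mathbb Z,\ |j|\le1/\eta\}$$
nearest to $x_i$. Otherwise let $Z_i(x)$ be a special symbol. Each $Z_i$ has at most $M:=4/\eta+3$ values. Choose $k$ with $\sqrt{2(\log M)/k}\le\eta^3$, and set $\zeta:=\eta/(2M^k)$. Lemma 13 gives a subset $E'$ with $\#E'\ge(\zeta/\eta)\#E$.

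Let $X,Y$ be independent and uniform on $E'$. Put $V:=X-Y$ and $\rho:=|V|_\infty$. By (9),
$$L\,\mathbb P(\rho\le8\varepsilon)\le\eta\varepsilon.\tag{10}$$

*Step 2: the new side length.* Call $i$ *common* if it is good for both $X$ and $Y$. At most $d/65$ indices are not common. Put $W_i:=|Z_i(X)-Z_i(Y)|$ for common $i$, and $W_i:=0$ otherwise. Then $W_i\le L+2\varepsilon$. For common $i$, the numbers $W_i$ and $|V_i|$ differ by at most $\eta\varepsilon$.

Let $R$ be the largest $t\ge0$ with $\operatorname{avg}_i\mathbb P(W_i\ge t)\ge\eta$. Since the $W_i$ take finitely many values, $R$ exists and
$$R\le L+2\varepsilon,\qquad\operatorname{avg}_i\mathbb P(W_i>R)<\eta.\tag{11}$$
The variable $\operatorname{avg}_i\mathbf 1_{\{W_i\ge R\}}$ has mean at least $\eta$ and variance at most $\eta^3$. By Chebyshev's inequality, it vanishes with probability at most $\eta$. Hence
$$\mathbb P(\rho<R-\eta\varepsilon)\le\eta.\tag{12}$$

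*Step 3: comparison with $L$.* Suppose that $\rho>8\varepsilon$. By (8), at least $d/4-d/65\ge d/8$ common indices have $|V_i|>2\varepsilon$. For each of them, $X_i$ and $Y_i$ are close to different points of $\{a_i,a_i+L\}$, so $|V_i|\ge L-2\varepsilon$ and $W_i\ge L-3\varepsilon$. This has two consequences.

First, $\rho\ge R-4\varepsilon$ whenever $\rho>8\varepsilon$. Therefore
$$(R-\rho)_+\le\eta\varepsilon+4\varepsilon\,\mathbf 1_{\{\rho<R-\eta\varepsilon\}}+L\,\mathbf 1_{\{\rho\le8\varepsilon\}},$$
and (10) and (12) give
$$\mathbb E(R-\rho)_+\le6\eta\varepsilon.\tag{13}$$

Second, $R\ge L-3\varepsilon$. This is trivial if $L\le3\varepsilon$. Otherwise (10) gives $\mathbb P(\rho>8\varepsilon)\ge1/2$, so $\operatorname{avg}_i\mathbb P(W_i\ge L-3\varepsilon)\ge1/16\ge\eta$. Together with (11), we obtain
$$\operatorname{avg}_i\mathbb E(W_i-R)_+\le5\eta\varepsilon.\tag{14}$$

*Step 4: near equality in Plotkin's inequality.* Let $\Theta_i$ be the quantity of Lemma 12 for $X_i$, $Y_i$ and $R$. Treating the common and the remaining indices separately gives
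$$65\operatorname{avg}_i(|V_i|-R)_+\le(\rho-R)_++65\eta\varepsilon+65\operatorname{avg}_i(W_i-R)_+.$$
Now use (7), (13), (14) and the identity $R-\rho+(\rho-R)_+=(R-\rho)_+$:
$$\operatorname{avg}_i\Theta_i\le\mathbb E(R-\rho)_++390\eta\varepsilon\le400\eta\varepsilon.$$
By Lemma 12 and Jensen's inequality, there is an $a'\in\mathbb R^d$ with
$$\operatorname{avg}_i\mathbb P\big(\operatorname{dist}(X_i,\{a_i',a_i'+R\})>\varepsilon/16\big)\le5\sqrt{6400\eta}\le\tfrac1{260}.$$
By Markov's inequality, at least half of the points of $E'$ have at most $d/130$ such exceptional indices. These points form the required subset. □

*Proof of part 1 of Theorem 10.* Assign the weight $\#E/(1+L/\varepsilon)$ to a finite nonempty $2/d$-collapsible set $E$ that is $(\varepsilon,L)$-binary. We claim that $E$ has an $(\varepsilon/2,L')$-binary subset whose weight is at least $\zeta^2/33$ times that of $E$.

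If (9) holds, Lemma 15 gives such a subset with at least $\zeta\,\#E$ points and $L'\le L+2\varepsilon$. The claim follows from $1+2L'/\varepsilon\le5(1+L/\varepsilon)$.

If (9) fails at $x$, then $L>0$, and more than $\zeta(\varepsilon/L)\#E$ points lie within $8\varepsilon$ of $x$. They form an $(8\varepsilon,0)$-binary set, for which (9) is trivial. Lemma 15 gives an $(\varepsilon/2,L')$-binary subset with $L'\le16\varepsilon$ and at least $\zeta^2(\varepsilon/L)\#E$ points. The claim follows from $1+2L'/\varepsilon\le33$.

Now let $E\subset[0,1]^d$ be nonempty, $r$-separated and $2/d$-collapsible, with $r<1$. It is $(1,0)$-binary. Let $n$ be the least integer with $8\cdot2^{-n}<r$. Applying the claim $n$ times gives a $(2^{-n},L)$-binary subset $E_n$, for some $L$, with
$$\#E_n\ge(\zeta^2/33)^n\,\#E.$$

Label each coordinate of a point of $E_n$ as close to $a_i$, close to $a_i+L$, or not good, breaking ties arbitrarily. By (8), two points with the same labels are at distance less than $r$, so they coincide. Hence $\#E_n\le3^d$, and $N(r)\le3^d(33/\zeta^2)^n$. This proves the assertion with $C_0:=\log_2(33/\zeta^2)$. □

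### 4.3. Explicit exponents below the threshold

The constant $C_0$ obtained above is enormous. Away from the threshold, a positive definite kernel in the manner of Delsarte [10] gives moderate values.

**Theorem 16.** *For $0<c<2$ and all $d$,*
$$\Delta(d,c/d)\le\frac{8}{\pi(2-c)^2}.$$
*In particular, every network with an admissible frame is $\frac{6}{5d}$-stable on $H^2(\mathbb R^d)$, in every dimension.*

*Proof.* Fix $\alpha>8/(\pi(2-c)^2)$, and write $\sigma(v):=\operatorname{avg}_i|v_i|$. Let $\psi$ be the $2$-periodic function equal to $1-2|t|$ on $[-1,1]$. Its Fourier coefficients are nonnegative. Since $e^{-\sigma}$ is positive definite, so is
$$K_R(v):=\frac1{\Gamma(\alpha)}\int_0^Re^{-t\sigma(v)}\operatorname{avg}_i\psi\Big(\frac{tv_i}{c\alpha}\Big)\,t^{\alpha-1}\,\mathrm dt.$$

Let $v\ne0$ satisfy $|v|_\infty\le c\sigma(v)$. The numbers $u_i:=|v_i|/(c\sigma(v))$ lie in $[0,1]$ and have average $1/c$. Let $W$ be a Gamma variable with shape $\alpha$ and mean $1$. By Stirling's inequality,
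$$m:=\mathbb E|W-1|=\frac{2\alpha^\alpha e^{-\alpha}}{\Gamma(\alpha+1)}\le\sqrt{\frac2{\pi\alpha}}<1-\frac c2.$$
We have $\psi(t)\le2|t-1|-1$ and $|u_iW-1|\le1-u_i+u_i|W-1|$. Therefore
$$\sigma(v)^\alpha K_\infty(v)=\operatorname{avg}_i\mathbb E\,\psi(u_iW)\le1-\frac{2(1-m)}c=:-2\beta<0.$$

Let $E\subset[0,1]^d$ be $r$-separated and $c/d$-collapsible, with $n\ge1$ points. Its nonzero differences satisfy $r/c\le\sigma(v)\le1$. Take $R=M/r$, where $M$ is so large that $\mathbb P(\alpha W>M/c)\le\beta$. Then $K_R(v)\le-\beta\sigma(v)^{-\alpha}\le-\beta$ for all these differences. Hence
$$0\le\sum_{x,y\in E}K_R(x-y)\le\frac{nR^\alpha}{\Gamma(\alpha+1)}-\beta n(n-1),$$
so $n\le1+Cr^{-\alpha}$. For $c=6/5$, the resulting bound on $\Delta$ is $25/(2\pi)<4$, and Theorem 5 applies with $s=2$. □

We do not know whether $H^2$ suffices in all dimensions up to $\kappa=2/d$. We also leave open the endpoint $s=\Delta(d,\kappa)/2$ for $1/d\le\kappa<1/2$.

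## 5. NETWORKS FROM BOUNDED UNIFORM PARTITIONS OF UNITY

The BUPU frames of [3] need not be tight, so their networks may lose energy. They nevertheless satisfy (3). The argument is due to Czaja and Li [11], who gave it for Parseval frames.

**Lemma 17.** *Consider an admissible frame with $\hat h_{\rm out}(0)\ne0$. Suppose that each $\operatorname{supp}\hat h_\lambda$ lies in a translate of one compact set $K$. Then the network retains energy.*

*Proof.* Let $\varphi\ge0$ be a dilated Fejér kernel with $\hat\varphi(0)=1$ and spectrum so small that $|\hat\varphi|\le C_1|\hat h_{\rm out}|$ for some $C_1$. Cover $K$ by $n$ translates of $\{|\hat\varphi|>1/2\}$. For $g:=f\star h_\lambda$ and suitable frequencies $\xi_1,\dots,\xi_n$,
$$\|g\|_2^2\le4\sum_{k=1}^n\|g\star(e^{2\pi i\langle\xi_k,\cdot\rangle}\varphi)\|_2^2\le4n\,\big\||g|\star\varphi\big\|_2^2\le4nC_1^2\,\|\mathrm S[\lambda]f\|_2^2.$$
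Sum over $\lambda$, add $\|\mathrm S[\emptyset]f\|_2^2$, and use the lower frame bound. □

The lemma covers the B-spline frames of [3] and their tensor products, with the spline centered at the origin as $\hat h_{\rm out}$. For these networks, the critical exponent is exactly $\Delta(d,\kappa)/2$. The proof uses only paths of length at most one, so the same holds for every truncation that keeps these paths.

## 6. RELATION TO PRIOR WORK

Mallat [1] proved deformation stability of wavelet scattering under diffeomorphisms. Wiatowski and Bölcskei [2] introduced the reduction through (2) and treated bandlimited inputs for $\kappa=1/(2d)$. The Sobolev setting is due to [3]. Sharp thresholds are known for the Hölder regularity of the deformation [12] and, for planar wave-packet frames, for the Sobolev regularity needed for Lipschitz stability [13]. Those thresholds arise from the interaction between the deformation and the filters, whereas ours arises from the loss of invertibility.

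The closest work on non-invertible deformations is that of Nicola and Trapasso [14]. They allow arbitrary bounded $\tau$ and obtain stability at Besov regularity $d/2$, which corresponds to our case $\kappa\ge1$. To our knowledge, the critical exponent for $1/d\le\kappa<1$ and its transition at $2/d$ have not been studied before.

On a $c/d$-collapsible set, the $\ell^\infty$ metric is approximated within a factor $c$ by a dominated $\ell_1$ metric in the sense of Matoušek and Rabinovich [15]. The linear version of our dimension problem concerns the rank of entrywise perturbations of the identity; see Alon [16]. A transition at distortion $2$ also occurs in the different problem of finding nearly Euclidean subsets of large Hausdorff dimension [17].

## 7. REFERENCES

[1] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, pp. 1331–1398, 2012.

[2] T. Wiatowski and H. Bölcskei, "A mathematical theory of deep convolutional neural networks for feature extraction," *IEEE Trans. Inf. Theory*, vol. 64, pp. 1845–1866, 2018.

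[3] M. Koller, J. Großmann, U. Mönich, and H. Boche, "Deformation stability of deep convolutional neural networks on Sobolev spaces," in *Proc. IEEE ICASSP*, 2018.

[4] M. Getter, "Universal admissibility for scattering transforms," arXiv:2608.18064, 2026.

[5] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, pp. 837–842, 1934.

[6] E. N. Gilbert, "A comparison of signalling alphabets," *Bell Syst. Tech. J.*, vol. 31, pp. 504–522, 1952.

[7] M. Plotkin, "Binary codes with specified minimum distance," *IRE Trans. Inf. Theory*, vol. 6, pp. 445–450, 1960.

[8] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, pp. 385–403, 2008.

[9] P. Raghavendra and N. Tan, "Approximating CSPs with global cardinality constraints using SDP hierarchies," in *Proc. ACM-SIAM SODA*, 2012.

[10] P. Delsarte, "An algebraic approach to the association schemes of coding theory," *Philips Res. Rep. Suppl.*, no. 10, 1973.

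[11] W. Czaja and W. Li, "Analysis of time-frequency scattering transforms," *Appl. Comput. Harmon. Anal.*, vol. 47, pp. 149–171, 2019.

[12] F. Nicola and S. I. Trapasso, "Stability of the scattering transform for deformations with minimal regularity," arXiv:2205.11142, 2022.

[13] M. Getter and S. I. Trapasso, "The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds," arXiv:2607.21578, 2026.

[14] F. Nicola and S. I. Trapasso, "Generalized moduli of continuity under irregular or random deformations via multiscale analysis," arXiv:2104.11977, 2021.

[15] J. Matoušek and Y. Rabinovich, "On dominated $\ell_1$ metrics," *Israel J. Math.*, vol. 123, pp. 285–301, 2001.

[16] N. Alon, "Perturbed identity matrices have high rank: proof and applications," *Combin. Probab. Comput.*, vol. 18, pp. 3–15, 2009.

[17] M. Mendel and A. Naor, "Ultrametric subsets with large Hausdorff dimension," *Invent. Math.*, vol. 192, pp. 1–54, 2013.
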